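# Convergence of numerical solutions for optimal control of variational–hemivariational inequalities beyond the smallness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin approximations of optimal control problems for variational–hemivariational inequalities whose states need not be unique. Under compactness and boundedness hypotheses and a Gårding-type inequality, discrete optimal pairs converge along subsequences to optimal pairs, provided the usual smallness condition holds on a cone of directions in which the control cannot correct the state. For unconstrained controls that act wherever the nonmonotone terms do, no smallness is needed. In Hilbert spaces of dimension at least two, a state-independent form of the cone condition is necessary and sufficient for convergence over the whole class of problems with internally approximated controls. Under this form of the condition, for Lipschitz costs and internally approximated controls, we also estimate the error in the optimal value. For a scalar model problem with unconstrained distributed control, we prove convergence for laws with finitely many jumps of either sign, without relaxed monotonicity.

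*Keywords:* Optimal control; Variational–hemivariational inequality; Nonunique states; Numerical solution; Convergence

Variational–hemivariational inequalities describe equilibria governed by nonsmooth, nonmonotone laws. Their solution is unique when the elliptic part dominates the nonmonotone terms, and much of their numerical analysis rests on this smallness condition, cf. the survey [1]. For the associated control problems, optimal pairs are obtained in [2,3], and an early study of approximation is [4]. The work closest to ours is that of Han, Han, Migórski and Zhao [5], whose Theorem 6 gives subsequential convergence of discrete optimal pairs under the smallness condition. A Navier–Stokes hemivariational inequality is treated in [6].

Without smallness, one control may have several states. Control problems with such singular state equations are studied in [9], and optimality conditions for nonmonotone semilinear equations with possibly singular linearizations are considered in [10]. Limits of discrete states are still states (cf. [7,8]). However, an optimal state need not be such a limit, and the numerical method can then miss the optimum.

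In this paper, we keep the numerical method of [5] and show that smallness is needed only on a cone (Theorem 8). Theorem 10 shows in what sense this is sharp, and Theorem 12 adds an error estimate for Lipschitz costs. Theorem 15 admits downward jumps in a model problem with unconstrained distributed control. The proofs use a small feedback correction of the control to hold a discrete state near a prescribed state. This adapts the idea of a control Lyapunov function [11]. Positivity on a critical cone is familiar from second-order conditions [12], and Proposition 11 is a stability result in the spirit of Robinson [13].

**Preliminaries.** Let $V$ and $Q$ be real reflexive Banach spaces. Their norms and the norm of $V^*$ are all written $\|\cdot\|$, and $V\times Q$ carries the sum norm. The closed ball with center $x$ and radius $r$ is $U(x,r)$. We write $\Psi^0$ and $\partial\Psi$ for Clarke's directional derivative and subdifferential [14].

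For closed convex sets, Mosco convergence $C^h\xrightarrow{M}C$ [15] means that each point of $C$ is a strong limit of points of $C^h$, and that weak limits of points of $C^h$, along any sequence $h\to0$, lie in $C$. In that case,
$$\operatorname{dist}(x,C)<r\quad\Longrightarrow\quad C^h\cap U(x,r)\xrightarrow{M}C\cap U(x,r),\tag{1}$$
because the points of $C$ in the open ball are dense in $C\cap U(x,r)$.

We use Ky Fan's inequality [16] in the following form. Let $X$ be a nonempty compact convex subset of a normed space. Let $F\colon X\times X\to\mathbb R$ be u.s.c. in its first argument, convex in its second, and zero on the diagonal. Then some $x\in X$ satisfies $F(x,y)\ge0$ for all $y\in X$.

**Hypotheses.** The following are assumed throughout.

$(H_K)$ The sets $K\subset V$ and $Q_{ad}\subset Q$ are nonempty, closed and convex.

$(H_h)$ The sets $K^h$ and $Q^h_{ad}$ are nonempty closed convex subsets of finite dimensional subspaces of $V$ and $Q$, with $K^h\xrightarrow{M}K$ and $Q^h_{ad}\xrightarrow{M}Q_{ad}$.

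$(H_A)$ $A\colon V\to V^*$ is bounded and continuous.

$(H_\Phi)$ For each $u\in V$, $\Phi(u,\cdot)\colon V\to\mathbb R$ is convex and continuous. For some $\alpha_\Phi\geq 0$ and all arguments,
$$\Phi(u_1,v_2)-\Phi(u_1,v_1)+\Phi(u_2,v_1)-\Phi(u_2,v_2)\le\alpha_\Phi\|u_1-u_2\|\,\|v_1-v_2\|.\tag{2}$$

$(H_\Psi)$ $\Psi\colon V\to\mathbb R$ is locally Lipschitz, and $\|\partial\Psi(v)\|\le c(1+\|v\|)$.

$(H_B)$ $f\in V^*$, and $B\in\mathcal L(Q,V^*)$ is compact.

$(H_+)$ If $u_n\rightharpoonup u$ and $\liminf E(u_n,u)\ge0$, then $u_n\to u$. Here
$$E(u,v)=\langle Au-f,v-u\rangle+\Phi(u,v)-\Phi(u,u)+\Psi^0(u;v-u).$$

The last hypothesis is the classical $(S_+)$ property. Besides it, the general theory uses only three properties of $E$.

- (E1) $E(u,u)=0$, and $E(u,\cdot)$ is convex and continuous.
- (E2) $E$ is u.s.c. on $V\times V$.
- (E3) There is a convex continuous $\phi\colon V\to\mathbb R$ such that $|E(u,v)-E(u,v')-\phi(v)+\phi(v')|\le c_R\|v-v'\|$ whenever $\|u\|\le R$.

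Property (E1) is clear, and (E3) holds with $\phi=\Phi(0,\cdot)$ by (2). Property (E2) follows from the upper semicontinuity of $\Psi^0$ and the bound
$$\Phi(u_n,v_n)-\Phi(u_n,u_n)\le\Phi(u,v_n)-\Phi(u,u_n)+\alpha_\Phi\|u_n-u\|\,\|v_n-u_n\|.$$

The following Gårding-type inequality is assumed only where stated.

$(H_L)$ There are $m>0$ and a compact $L\in\mathcal L(V,V^*)$ such that
$$E(u,v)+E(v,u)\le-q(u-v)\quad\forall\,u,v\in V,\qquad q(w):=m\|w\|^2-\langle Lw,w\rangle.$$

It implies $(H_+)$, since $u_n\rightharpoonup u$ gives $\langle L(u_n-u),u_n-u\rangle\to0$ and $\liminf E(u,u_n)\ge0$.

In [5], $A$ is strongly monotone with constant $m_A$, the relaxed monotonicity condition
$$\Psi^0(u;v-u)+\Psi^0(v;u-v)\le\alpha_\Psi\|u-v\|^2\tag{3}$$
holds, and $\alpha_\Phi+\alpha_\Psi<m_A$. This gives $(H_L)$ with $L=0$ and $m=m_A-\alpha_\Phi-\alpha_\Psi$. In applications, the norms on the right of (2) and (3) can usually be replaced by $\|\gamma\,\cdot\|$, where $\gamma$ is a compact trace or embedding into a Hilbert space. For strongly monotone $A$, $(H_L)$ then holds with
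$$m=m_A,\qquad L=(\alpha_\Phi+\alpha_\Psi)\gamma^*\gamma,\tag{4}$$
however large $\alpha_\Phi$ and $\alpha_\Psi$ are.

**The inequality for the state variable.** For a closed convex set $C\subset V$ and $\ell\in V^*$, let $S(C,\ell)$ be the set of solutions of
$$u\in C,\qquad E(u,v)\ge\langle\ell,v-u\rangle\quad\forall\,v\in C.\tag{5}$$
We begin with a compactness argument of standard type.

**Proposition 1.** *Let $C_n\xrightarrow{M}C$ and $\ell_n\to\ell$ in $V^*$. Every bounded sequence $u_n\in S(C_n,\ell_n)$ has a subsequence converging strongly to an element of $S(C,\ell)$.*

**Proof.** Along a subsequence, $u_n\rightharpoonup u\in C$. Choose $v_n\in C_n$ with $v_n\to u$. Then $E(u_n,v_n)\ge\langle\ell_n,v_n-u_n\rangle\to0$, and $E(u_n,u)-E(u_n,v_n)\to0$ by (E3). So $u_n\to u$ by $(H_+)$. Now approximate any $v\in C$ by points of $C_n$ and pass to the limit using (E2). ■

The next result solves the inequality together with a feedback law, which selects the control pushing hardest toward a given point $u_0$.

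**Proposition 2.** *Let $C$ be $K$ or $K^h$, let $\operatorname{dist}(u_0,C)<r$, and let $D\subset Q$ be nonempty, compact and convex. There are $p\in D$ and $u\in S(C\cap U(u_0,r),Bp)$ with*
$$\langle B(p'-p),u-u_0\rangle\ge0\quad\forall\,p'\in D.\tag{6}$$
*If $\|u-u_0\|<r$, then $u\in S(C,Bp)$.*

**Proof.** For $C=K^h$, apply Ky Fan's inequality on $(C\cap U(u_0,r))\times D$ to
$$F\big((u,p),(v,p')\big)=E(u,v)-\langle Bp,v-u\rangle+\langle B(p'-p),u-u_0\rangle.$$
The choice $p'=p$ gives the state inequality, and $v=u$ gives (6). For $C=K$, let $h\to0$ and use (1), the compactness of $D$ and Proposition 1.

If $\|u-u_0\|<r$, the convex function $v\mapsto E(u,v)-\langle Bp,v-u\rangle$ has a local, hence global, minimum over $C$ at $u$. ■

Suppose for a moment that $(H_L)$ holds with $L=0$. For $u\in S(C,\ell)$ and $v\in C$ with $\|v\|\le R$, (E3) gives
$$m\|u-v\|^2\le(\|\ell\|+c_R)\|u-v\|+\phi(v)-\phi(u).$$
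Since $\phi$ has a continuous affine minorant,
$$\|u\|\le c(1+\|\ell\|),\tag{7}$$
where $c$ depends on $C$ only through upper bounds for $\|v\|$ and $\phi(v)$.

Apply Proposition 2 with $D=\{0\}$, $u_0\in C$, a large $r$, and $f+\ell$ in place of $f$. By (7), problem (5) is solvable for $C=K$ and $C=K^h$. Adding two such inequalities shows that the solution is unique and is Lipschitz in $\ell$ with constant $1/m$.

**The optimal control problem and its discretization.** The sets of admissible pairs are
$$G=\{(u,p)\mid p\in Q_{ad},\ u\in S(K,Bp)\},\qquad G^h=\{(u,p)\mid p\in Q^h_{ad},\ u\in S(K^h,Bp)\}.$$

**Problem 3.** Find a pair attaining $\mu=\inf\{J(u,p)\mid(u,p)\in G\}$.

**Problem 4.** Find a pair attaining $\mu^h=\inf\{J(u,p)\mid(u,p)\in G^h\}$.

For unique states, these are the two problems of [5]. We add two assumptions on the cost.

$(H_J)$ $J\colon V\times Q\to\mathbb R$ is continuous, and $J(u,p)\le\liminf J(u_n,p_n)$ whenever $u_n\to u$ and $p_n\rightharpoonup p$.

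$(H_c)$ $G\ne\emptyset$, and for some $h_0>0$ the sublevel sets of $J$ in $G\cup\bigcup_{h\le h_0}G^h$ are bounded.

All the hypotheses listed so far, except $(H_L)$, are called the *standing hypotheses*. They cover the setting of [5]. There, a bound on $J$ bounds the continuous and discrete controls, as used in the proof of [5, Theorem 6], and (7) then bounds the states.

**Theorem 5.** *Under the standing hypotheses, Problem 3 has a solution. So does Problem 4 if $h\le h_0$ and $G^h\ne\emptyset$.*

**Proof.** A minimizing sequence is bounded by $(H_c)$. Along a subsequence, $p_n\rightharpoonup p$ with $p$ an admissible control, and $Bp_n\to Bp$. By Proposition 1, a subsequence of the states converges strongly to a state for $p$. The limit pair is optimal by $(H_J)$. ■

**Convergence of numerical solutions.** For $\delta>0$, let $\Sigma_\delta$ consist of the pairs $(\bar u,\bar p)\in G$ with the following property: for every $u\in K\setminus\{\bar u\}$ sufficiently close to $\bar u$,
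$$E(u,\bar u)<\langle Bp,\bar u-u\rangle\quad\text{for some }p\in Q_{ad}\cap U(\bar p,\delta).\tag{8}$$
These sets increase with $\delta$. Put $\Sigma=\bigcap_{\delta>0}\overline{\Sigma_\delta}$. Since $G$ is closed by (E2), $\Sigma\subset G$.

**Proposition 6.** *If $z\in\Sigma$, then $\operatorname{dist}(z,G^h)\to0$ as $h\to0$.*

**Proof.** Let $(\bar u,\bar p)\in\Sigma_\delta$. Choose $r>0$ so that (8) holds for all $u\in K$ with $0<\|u-\bar u\|\le r$. For small $h$, let $(u^h,p^h)$ be given by Proposition 2 with $C=K^h$, $u_0=\bar u$ and $D=Q^h_{ad}\cap U(\bar p,\delta)$.

By (1) and Proposition 1, every sequence $h\to0$ has a subsequence along which $p^h\rightharpoonup p$ and $u^h\to u\in S(K\cap U(\bar u,r),Bp)$. Using (1) for the control sets, we pass to the limit in (6) and obtain
$$E(u,\bar u)\ge\langle Bp,\bar u-u\rangle\ge\langle Bp',\bar u-u\rangle\quad\forall\,p'\in Q_{ad}\cap U(\bar p,\delta).$$
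By (8), $u=\bar u$. Thus the whole family $u^h$ converges to $\bar u$, and $(u^h,p^h)\in G^h$ for small $h$ by the last part of Proposition 2.

Consequently, $\limsup_{h\to0}\operatorname{dist}(z,G^h)\le\delta$ for $z\in\Sigma_\delta$, and hence for $z\in\overline{\Sigma_\delta}$. For $z\in\Sigma$, the number $\delta$ is arbitrary. ■

We now give an explicit criterion for (8). For $(u,p)\in G$, let $K_u$ be the closure of $\bigcup_{t>0}t(K-u)$, and put
$$E'(u;w)=\lim_{t\downarrow0}\frac{E(u,u+tw)}t=\inf_{t>0}\frac{E(u,u+tw)}t.$$
By (E1), $E'(u;\cdot)$ is convex and continuous. By (5), $E'(u;w)\ge\langle Bp,w\rangle$ on $K_u$. Define the cones
$$N(p)=\{w\in V\mid\langle B(p'-p),w\rangle\ge0\ \ \forall\,p'\in Q_{ad}\},$$
$$N(u,p)=\{w\in N(p)\cap K_u\mid E'(u;w)=\langle Bp,w\rangle\}.$$
The first is defined for every $p\in Q_{ad}$. It consists of the displacements that no admissible change of control opposes.

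**Proposition 7.** *Assume $(H_L)$. If $(\bar u,\bar p)\in G$ and*
$$q(w)>0\quad\forall\,w\in N(\bar u,\bar p)\setminus\{0\},\tag{9}$$
*then $(\bar u,\bar p)\in\Sigma_\delta$ for every $\delta>0$.*

**Proof.** Otherwise, for some $\delta$, (8) fails at points $u_n=\bar u+t_nw_n\in K$ with $t_n\downarrow0$ and $\|w_n\|=1$. We may assume $w_n\rightharpoonup w$. Then $w\in K_{\bar u}$, since this cone is closed and convex. Let $D=Q_{ad}\cap U(\bar p,\delta)$. For all $p\in D$, $(H_L)$ gives
$$E(\bar u,u_n)+t_n^2q(w_n)\le-E(u_n,\bar u)\le t_n\langle Bp,w_n\rangle,$$
and therefore
$$E'(\bar u;w_n)+t_nq(w_n)\le\langle Bp,w_n\rangle.\tag{10}$$
The choice $p=\bar p$ shows that $q(w_n)\le0$, that is, $\langle Lw_n,w_n\rangle\ge m$. Since $L$ is compact, $\langle Lw,w\rangle\ge m\geq m\|w\|^2$. Hence $w\ne0$ and $q(w)\le0$.

The numbers $q(w_n)$ are bounded, so weak lower semicontinuity in (10) yields
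$$\langle B\bar p,w\rangle\le E'(\bar u;w)\le\langle Bp,w\rangle\quad\forall\,p\in D.$$
Taking $p=\bar p$ gives $E'(\bar u;w)=\langle B\bar p,w\rangle$. By convexity, the inequality $\langle B(p-\bar p),w\rangle\ge0$ extends from $D$ to $Q_{ad}$. Thus $w\in N(\bar u,\bar p)$, contradicting (9). ■

**Theorem 8.** *Assume the standing hypotheses and one of the following conditions:*

*(a) $(H_L)$ holds, and (9) holds for at least one solution $(\bar u,\bar p)$ of Problem 3;*

*(b) more generally, $\inf_\Sigma J=\mu$.*

*Then Problem 4 has a solution for all small $h$, and $\mu^h\to\mu$. Every sequence of solutions $(u^h,p^h)$ with $h\to0$ has a subsequence such that*
$$u^h\to u\ \text{ in }V,\qquad p^h\rightharpoonup p\ \text{ in }Q,$$
*where $(u,p)$ solves Problem 3.*

**Proof.** By Proposition 7, (a) implies (b). Under (b), $\Sigma\neq\emptyset$. So $G^h\ne\emptyset$ for small $h$ by Proposition 6, and Theorem 5 applies. Proposition 6 and the continuity of $J$ also give $\limsup\mu^h\le J(z)$ for each $z\in\Sigma$. Hence $\limsup\mu^h\le\mu$.

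By $(H_c)$, the discrete solutions are bounded. By $(H_h)$ and Proposition 1, every sequence of them has a subsequence converging in the stated sense to some $(u,p)\in G$. Along it,
$$\mu\le J(u,p)\le\liminf\mu^h\le\limsup\mu^h\le\mu.$$
This proves the remaining assertions. ■

For $L=0$, condition (9) is automatic, and we recover [5, Theorem 6]. If $Q$ is a Hilbert space and $J(u,p)=g(u)+\nu\|p\|^2$ with $\nu>0$, then $\mu^h\to\mu$ gives $\|p^h\|\to\|p\|$, so the controls converge strongly along the subsequence.

The next criteria involve only $\ker B^*=\{w\in V\mid\langle Bp,w\rangle=0\ \ \forall\,p\in Q\}$.

**Corollary 9.** *Assume $(H_L)$ and $q>0$ on $\ker B^*\setminus\{0\}$. The standing hypotheses imply the conclusions of Theorem 8 in each of the following cases.*

*(i) Some optimal control is an interior point of $Q_{ad}$; for instance, $Q_{ad}=Q$.*

*(ii) $Q_{ad}=tD$, where $D\ni0$ is closed and convex, $\bigcup_{s>0}sD$ is dense in $Q$, and $t>0$ lies outside a countable set that does not depend on the discretization.*

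**Proof.** At an interior point $p$ we have $N(p)=\ker B^*$, which proves (i).

For (ii), the optimal value $\mu(t)\in[-\infty,\infty]$ is nonincreasing in $t$. So $\mu(t)=\inf_{s<t}\mu(s)$ outside a countable set. Fix such a $t$. If $p\in sD$ with $s<t$, then $p+(t-s)D\subset tD$, and density gives $N(p)=\ker B^*$ for $Q_{ad}=tD$. By Proposition 7, every pair admissible at a level $s<t$ belongs to the set $\Sigma$ for the level $t$. Hence (b) holds. ■

Case (ii) includes the box constraints $|p|\le t$ in $L^2$. In the situation (4), the condition on $q$ holds for all values of $\alpha_\Phi$ and $\alpha_\Psi$ if $\ker B^*\subset\ker\gamma$. This is so when the control acts on the whole domain, or through the same trace as the nonmonotone terms.

**Necessity of the cone condition.** Over the class of problems described by $(H_L)$, the cones $N(p)$ give the exact threshold for convergence.

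**Theorem 10.** *Let $V$ be a Hilbert space with $\dim V\ge2$. Fix $m$, $L$, $B$, $Q_{ad}$ and $Q^h_{ad}$ as above, with $Q^h_{ad}\subset Q_{ad}$. The following are equivalent.*

*(i) $q>0$ on $N(p)\setminus\{0\}$ for every $p\in Q_{ad}$.*

*(ii) The conclusions of Theorem 8 hold for all $A,\Phi,\Psi,f,K,K^h,J$ satisfying the standing hypotheses and $(H_L)$ with the given $m$ and $L$.*

**Proof.** Theorem 8 shows that (i) implies (ii). Conversely, let $\bar p\in Q_{ad}$, and let $w\in N(\bar p)$ be a unit vector with $q(w)\le0$. Identify $V^*$ with $V$, choose a unit vector $z\perp w$, and set
$$Av=mv+s\big(\langle v,z\rangle w-\langle v,w\rangle z\big),\quad\Phi=0,\quad\Psi(v)=-\tfrac12\langle Lv,v\rangle,\quad f=-B\bar p.$$
The operator $M=A-\frac12(L+L^*)$ satisfies $\langle Mv,v\rangle=q(v)$, so $(H_L)$ holds. Choose $s\in\mathbb R$ so that $\langle Mz,w\rangle=-1$. The state inequality reads $\langle Mu-B(p-\bar p),v-u\rangle\ge0$. For $h<1$, take
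$$K=\{aw+bz\mid a,b\in[0,1]\},\qquad K^h=\{aw+bz\in K\mid b\ge h\},$$
and let $J(u,p)=\|u\|^2+\|p-\bar p\|^2$. The standing hypotheses hold, and $\mu=0$ because $(0,\bar p)\in G$.

If $(u,p)\in G^h$ and $u=aw+bz$, then
$$\langle Mu-B(p-\bar p),w\rangle=a\,q(w)-b-\langle B(p-\bar p),w\rangle<0.$$
Testing with $v=w+bz$ forces $a=1$. Hence $\mu^h\ge1$, and (ii) fails. ■

**An error estimate.** We first show that a small residual can be removed by a proportionally small change of state and control.

**Proposition 11.** *Assume $(H_L)$, let $R>0$, and let $\bar p\in Q_{ad}$ satisfy $q>0$ on $N(\bar p)\setminus\{0\}$. There are $\varepsilon,c>0$ with the following property. Let $(C,P)$ be $(K,Q_{ad})$, or $(K^h,Q^h_{ad})$ with $h\le\varepsilon$. Suppose*
$$p_0\in P,\quad\|p_0\|\le R,\quad\|B(p_0-\bar p)\|\le\varepsilon,\quad\|\ell\|\le\varepsilon,\quad u_0\in S(C,Bp_0+\ell).$$
*Then there are $p\in P$ and $u\in S(C,Bp)$ with $\|u-u_0\|+\|p-p_0\|\le c\|\ell\|$.*

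**Proof.** For $\kappa>0$ and $p'\in Q_{ad}$, the sets
$$\{w\in U(0,1)\mid\langle Lw,w\rangle\ge m-\kappa,\ \ \langle B(\bar p-p'),w\rangle\le2\kappa\}$$
are weakly compact. A point common to all of them would be a nonzero element of $N(\bar p)$ with $q\le0$. So finitely many have empty intersection. Thus there are $\kappa>0$ and $p_1,\dots,p_n\in Q_{ad}$ such that
$$\|w\|=1,\ \ q(w)\le\kappa\quad\Longrightarrow\quad\max_i\langle B(\bar p-p_i),w\rangle>2\kappa.\tag{11}$$
If $\varepsilon$ is small, we can choose $p_i'\in P$ with $\|p_i'-p_i\|\le1$ and $\|B(p_0-p_i')-B(\bar p-p_i)\|\le\kappa$.

We may assume $\ell\ne0$. Put $r=\|\ell\|/\kappa$ and $t=(\|\ell\|+r\|L\|)/\kappa$, so that $t\le1$ for small $\varepsilon$. Let $D\subset P$ be the convex hull of $p_0$ and the points $p_0+t(p_i'-p_0)$. Take $(u,p)$ from Proposition 2.

Suppose $u-u_0=rw$ with $\|w\|=1$. Test the inequality for $u$ with $u_0$, and the inequality for $u_0$ with $u$. Adding them and using (6) and $(H_L)$, we get
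$$r\,q(w)+\langle B(p_0-p'),w\rangle\le\|\ell\|\quad\forall\,p'\in D.$$
The choice $p'=p_0$ gives $q(w)\le\kappa$. By (11), $\langle B(p_0-p_i'),w\rangle>\kappa$ for some $i$. The choice $p'=p_0+t(p_i'-p_0)$ now gives
$$t\kappa<\|\ell\|-r\,q(w)\le\|\ell\|+r\|L\|=t\kappa,$$
a contradiction. Hence $\|u-u_0\|<r$ and $u\in S(C,Bp)$. Finally, $\|p-p_0\|\le t(R+1+\max_i\|p_i\|)$. ■

We compare Problem 4 with the discretization of a well-posed inequality, obtained by a standard monotone shift (cf. [10]). Under $(H_L)$, the function $E(u,v)+\langle Lu,v-u\rangle$ satisfies $(H_L)$ with $L=0$. It therefore defines solution operators $T\colon V^*\to K$ and $T^h\colon V^*\to K^h$ with Lipschitz constant $1/m$, and
$$u\in S(K,\ell)\iff u=T(\ell+Lu),\qquad u\in S(K^h,\ell)\iff u=T^h(\ell+Lu).\tag{12}$$
By (7) and Proposition 1, $T^h\to T$ pointwise, and hence uniformly on compact sets.

Let $\|\cdot\|_0$ be a continuous seminorm on $V$ with $\|Lv\|\le c\|v\|_0$, for example the norm of $V$. For fixed $R$, the compactness of $B$ and $L$ gives
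$$\eta_h:=\sup_{\|u\|+\|p\|\le R}\|T(Bp+Lu)-T^h(Bp+Lu)\|_0\to0.$$

**Theorem 12.** *Assume the standing hypotheses, $(H_L)$ and $Q^h_{ad}\subset Q_{ad}$. Let $q>0$ on $N(p)\setminus\{0\}$ for every optimal control $p$. Let $J$ be Lipschitz with respect to $\|u\|_0+\|p\|$ on bounded subsets of $V\times Q$. Let $(\bar u,\bar p)$ solve Problem 3, and let $\bar p^h\in Q^h_{ad}$ converge to $\bar p$. If $R$ is large enough, then for all small $h$,*
$$-c\,\eta_h\le\mu^h-\mu\le c\big(\eta_h+\|B(\bar p^h-\bar p)\|\big)+J(\bar u,\bar p^h)-J(\bar u,\bar p),$$
*with $c$ independent of $h$.*

**Proof.** By Theorem 8 and $(H_c)$, we can choose $R$ so that $R-1$ bounds the solutions of Problem 3 and, for small $h$, those of Problem 4.

Put $u_0=T^h(B\bar p+L\bar u)$. By (12), $u_0\to\bar u$ and $\|u_0-\bar u\|_0\le\eta_h$. Moreover,
$$u_0\in S(K^h,B\bar p^h+\ell),\qquad\ell=B(\bar p-\bar p^h)+L(\bar u-u_0)\to0.$$
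Proposition 11 gives a pair in $G^h$ within $c\|\ell\|$ of $(u_0,\bar p^h)$. Its cost is at most $J(\bar u,\bar p^h)+c(\eta_h+\|\ell\|)$. This proves the upper bound.

If the lower bound fails, there is a sequence $h=h_n\to0$ with $\mu-\mu^h>n\eta_h$. By Theorem 8, we may assume that the discrete solutions $(u^h,p^h)$ satisfy $Bp^h\to Bp^*$ for an optimal control $p^*$. The elements $u_0=T(Bp^h+Lu^h)$ are bounded, and (12) gives
$$\|u_0-u^h\|_0\le\eta_h,\qquad u_0\in S\big(K,Bp^h+L(u^h-u_0)\big).$$
Proposition 11, applied at $p^*$, gives a pair in $G$ within $c\eta_h$ of $(u_0,p^h)$. Hence $\mu\le\mu^h+c\eta_h$ with $c$ independent of $n$, a contradiction. ■

**A model problem.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\omega\subset\Omega$ be open. Take $V=H^1_0(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, $Q=L^2(\omega)$, and $\langle Bp,v\rangle=\int_\omega pv\,dx$. Let $f\in L^2(\Omega)$, and let $j\colon\mathbb R\to\mathbb R$ be locally Lipschitz with $|\partial j(s)|\le c(1+|s|)$. We use the customary integral form
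$$E(u,v)=\int_\Omega\big[\nabla u\cdot\nabla(v-u)+j^0(u;v-u)-f\,(v-u)\big]\,dx.$$
Properties (E1)–(E3) hold with $\phi=0$, the second by Fatou's lemma. Hypothesis $(H_+)$ follows from the compactness of the embedding $V\subset L^2(\Omega)$. So the general theory applies.

For $K=V$, the state inequality is equivalent to
$$-\Delta u+\xi=f+Bp,\qquad\xi\in L^2(\Omega),\quad\xi\in\partial j(u)\ \text{ a.e.}\tag{13}$$
Indeed, the functional $\xi=f+Bp+\Delta u$ satisfies $\langle\xi,v\rangle\le\int_\Omega j^0(u;v)\,dx\le c\|v\|_{L^2}$. This extends to $v\in L^2(\Omega)$, and we test with signed characteristic functions. The converse is immediate.

If
$$j^0(s;t-s)+j^0(t;s-t)\le\alpha|s-t|^2\quad\forall\,s,t\in\mathbb R,\tag{14}$$
then $(H_L)$ holds with $q(w)=\|w\|^2-\alpha\|w\|_{L^2}^2$. The smallness condition of [5] reads $\alpha<\lambda_1(\Omega)$, the first Dirichlet eigenvalue. Corollary 9 asks only for
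$$\alpha<\lambda_\omega:=\inf\{\|w\|^2\mid w\in V,\ \|w\|_{L^2}=1,\ w=0\text{ a.e. in }\omega\},$$
and $\lambda_\Omega=\infty$. Ordinary linear elements can fail at $\alpha=\lambda_\omega$.

**Example 13.** Let $\Omega=(0,2\pi)$ and $\omega=(\pi,2\pi)$, so that $\lambda_1(\Omega)=1/4$ and $\lambda_\omega=1$. Take
$$K=\{v\in V\mid v(\pi)\le0\},\quad Q_{ad}=Q,\quad f=0,\quad j'(s)=-\alpha\min\{s^+,1\},$$
and $J(u,p)=\|u-\bar u\|_{L^2}^2+\|p\|^2$ with $\bar u=(\sin x)^+$. Let $K^h$ consist of the continuous piecewise linear functions in $K$, on a mesh having $\pi$ as a node. Testing with $v=0$ gives the boundedness required in $(H_c)$. For $0\le\alpha<1$, the method converges by Corollary 9.

Let $\alpha=1$. Then $E(\bar u,v)=-v(\pi)\ge0$ on $K$, so $(\bar u,0)\in G$ and $\mu=0$. Given $(u^h,p^h)\in G^h$, let $z$ be the nodal interpolant of $(u^h)^+$ on $[0,\pi]$, extended by zero. Then $z\in H^1_0(0,\pi)$. On $(0,\pi)$ we have $z\ge(u^h)^+$ and $(u^h)'z'\ge(z')^2$. Testing with $u^h-z\in K^h$ gives
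$$\int_0^\pi(z')^2\,dx\le\int_0^\pi z^2\,dx.$$
By the equality case of Wirtinger's inequality, $z$ is a multiple of $\sin x$ on $(0,\pi)$. Being piecewise linear, it vanishes. Hence $u^h\le0$ on $(0,\pi)$, and $\mu^h\ge\pi/2$ on every such mesh.

**Example 14.** Let $\Omega$ be a convex polyhedron with $d\le3$, and take $\omega=\Omega$, $K=V$, $Q_{ad}=Q$ and
$$J(u,p)=\|u-u_d\|_{L^2}^2+\nu\|p\|^2,\qquad u_d\in L^2(\Omega),\quad\nu>0.\tag{15}$$
Use linear elements for the states and piecewise constants for the controls, on shape regular meshes. By (13), $u=0$ is the state of some control. Testing with $v=0$ bounds $\|u\|$ in terms of $J$, so $(H_c)$ holds.

Assume (14) with any $\alpha\geq0$. For $g$ in a bounded subset of $L^2(\Omega)$, the function $u=Tg$ is bounded in $H^2(\Omega)$ by elliptic regularity. Put $u^h=T^hg$. As in Falk's argument [17], test the inequality for $u$ with $u^h$, test the inequality for $u^h$ with the interpolant $v^h$ of $u$, add, and integrate by parts. This gives
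$$\|u-u^h\|^2\le\|u-u^h\|\,\|u-v^h\|+c\|u-v^h\|_{L^2}.$$
Thus $\eta_h\le ch$ with $\|\cdot\|_0=\|\cdot\|$. The $L^2$ projection $\bar p^h$ of $\bar p$ satisfies $\|\bar p^h\|\le\|\bar p\|$ and $\|B(\bar p^h-\bar p)\|\le ch$. Theorem 12 yields $|\mu^h-\mu|\le ch$ for small $h$, with no restriction on $\alpha$.

A downward jump of $j'$, as in a sawtooth law, violates (14) for every $\alpha$. Our last result covers such laws. Its proof uses small rapid oscillations, a device familiar from the calculus of variations [18].

**Theorem 15.** *In the model problem, let $K=V$, $\omega=\Omega$ and $Q_{ad}=L^2(\Omega)$. Let $j(s)=\int_0^s\beta(t)\,dt$, where $\beta$ has at most linear growth and is continuous except for finitely many jumps. Then $\Sigma=G$. Hence the conclusions of Theorem 8 hold under $(H_h)$, $(H_J)$ and $(H_c)$. In particular, they hold under $(H_h)$ for the cost (15) if the sets $K^h$ are subspaces.*

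**Proof.** Let $\beta_-(s)$ and $\beta_+(s)$ be the left and right limits of $\beta$, so that $\partial j(s)$ is the interval between them. Put
$$\theta(u)=\big\|(\beta_-(u)-\beta_+(u))^+\big\|_{L^2}.$$
Let $(\bar u,\bar p)\in G$, with multiplier $\bar\xi$ in (13).

*Step 1: if $\theta(\bar u)<\delta$, then $(\bar u,\bar p)\in\Sigma_\delta$.* For $u=\bar u+w$, choose a measurable $\xi\in\{\beta_-(u),\beta_+(u)\}$ with $j^0(u;-w)=-\xi w$. Put $\rho=((\bar\xi-\xi)\operatorname{sign}w)^+$.

Every sequence $u_n\to\bar u$ in $V$ has a subsequence converging a.e. with an $L^2$ majorant. At almost every point, $\xi_n$ tends to $\beta_+(\bar u)$ along the indices with $w_n>0$, and to $\beta_-(\bar u)$ along those with $w_n<0$. Hence $\limsup\rho_n\le(\beta_-(\bar u)-\beta_+(\bar u))^+$ a.e. By Fatou's lemma, $\limsup_{u\to\bar u}\|\rho\|_{L^2}\le\theta(\bar u)$.

For $u\ne\bar u$ close to $\bar u$, the control $p=\bar p-\rho\operatorname{sign}w$ therefore lies in $U(\bar p,\delta)$. By (13),
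$$E(u,\bar u)-\langle Bp,\bar u-u\rangle=-\|w\|^2+\int_\Omega\big[(\bar\xi-\xi)w-\rho|w|\big]\,dx\le-\|w\|^2<0.$$
This is (8).

*Step 2: $(\bar u,\bar p)$ is a limit of pairs $(u,p)\in G$ with $\theta(u)\to0$.* Let $Z=\{x\in\Omega\mid\beta_-(\bar u)>\beta_+(\bar u)\}$. On $Z$, the functions
$$a=\beta_-(\bar u)-\bar\xi,\qquad b=\bar\xi-\beta_+(\bar u)$$
take values in $[0,\sigma]$, where $\sigma$ is the size of the largest jump.

Fix $\varepsilon\in(0,1)$. Partition $Z$ according to the values of $(a,b)$ and use the regularity of Lebesgue measure. We obtain finitely many compact sets $F_i\subset Z$, pairwise disjoint open sets $O_i$ with $F_i\subset O_i\subset\Omega$, and constants $a_i,b_i\in(0,\sigma+1]$ such that:

- $|a-a_i|\le\varepsilon$ and $|b-b_i|\le\varepsilon$ on $F_i$;
- with $F=\bigcup F_i$, the set $Y=(Z\cup\bigcup O_i)\setminus F$ has measure less than $\varepsilon$.

Choose $\chi_i\in C_c^\infty(O_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $F_i$. Define
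$$\zeta_i(s)=\begin{cases}s+a_is^2/2,&-2/a_i\le s\le0,\\ s-b_is^2/2,&0\le s\le2/b_i,\end{cases}$$
and extend it periodically. This is a $C^1$ function with isolated zeros. It satisfies $\zeta_i''=a_i$ where $\zeta_i<0$, and $\zeta_i''=-b_i$ where $\zeta_i>0$. Put
$$z_n(x)=n^{-2}\sum_i\chi_i(x)\,\zeta_i(nx_1).$$
Then $z_n\to0$ in $W^{1,\infty}(\Omega)$, and $\Delta z_n=\sum_i\chi_i\,\zeta_i''(nx_1)+O(1/n)$ in $L^\infty(\Omega)$.

Let $u_n=\bar u+z_n$. Set $\xi_n=\bar\xi$ where $z_n=0$, and $\xi_n=\beta_+(u_n)$ elsewhere. With
$$p_n=\bar p-\Delta z_n+\xi_n-\bar\xi,$$
we have $(u_n,p_n)\in G$ by (13).

On $F$, the function $\bar u$ takes finitely many values and $z_n\ne0$ a.e. So, for large $n$, $u_n$ avoids the jump points of $\beta$ a.e. on $F$. Also, uniformly on $F$, $\xi_n-\bar\xi=a+o(1)$ where $z_n<0$, and $\xi_n-\bar\xi=-b+o(1)$ where $z_n>0$. Hence $|p_n-\bar p|\le\varepsilon+o(1)$ a.e. on $F$.

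Outside $F\cup Y$, both $p_n-\bar p$ and $(\beta_-(u_n)-\beta_+(u_n))^+$ vanish. On $Y$, for large $n$, both are bounded in modulus by $c(1+|\bar u|)$, with $c$ independent of $\varepsilon$. Therefore
$$\limsup_{n\to\infty}\big(\|u_n-\bar u\|+\|p_n-\bar p\|+\theta(u_n)\big)\le\varepsilon|\Omega|^{1/2}+c\,\big\|1+|\bar u|\big\|_{L^2(Y)}.$$
The right side tends to zero with $\varepsilon$, which completes Step 2.

The two steps give $(\bar u,\bar p)\in\overline{\Sigma_\delta}$ for every $\delta>0$. Thus $\Sigma=G$, and Theorem 8(b) applies. For the cost (15) and subspaces $K^h$, $(H_c)$ is verified as in Example 14. ■

We close with a comment on scope. The choice $\Phi\equiv0$ gives results for hemivariational inequalities, and $\Psi\equiv0$ gives results for nonmonotone variational inequalities. The necessity in Theorem 10 concerns the whole class of problems, and the method may converge for an individual problem even when (9) fails. Theorem 12 estimates the optimal value and asserts no rate for the controls. For laws with downward jumps, we have verified condition (b) only in the unconstrained setting of Theorem 15.
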